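# Norm Convergence of Online Gaussian Support Vector Machines: The Exact Need for Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much regularization the online hinge loss algorithm needs in order to converge in the norm of a Gaussian reproducing kernel Hilbert space. The input space is a compact subset of $\mathbb R^d$ with nonempty interior. Suppose that the step sizes $\eta_t$ are square summable but not summable, and that the regularization parameter $\lambda(T)$ tends to zero. Then the expected distance from the output to the set of risk minimizers tends to zero, for every distribution having a minimizer, if and only if $d=1$ or $\lambda(T)\sum_{t\le T}\eta_t\to\infty$.

For $d\ge2$ the obstruction is not specific to gradient descent. Consider any algorithm that adds nonnegative multiples of labeled kernel functions, shrinks its hypothesis at prescribed summable rates, and is consistent on finitely supported distributions. We construct a distribution on two crossing ellipses, with Bayes rule in the space, on which it fails: with probability as close to one as desired, its iterates stay away from all minimizers and have no convergent subsequence.

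**Index Terms**—Online learning, support vector machine, Gaussian kernel, regularization, strong convergence, lower bounds.

## I. INTRODUCTION

This paper asks how much regularization an online support vector machine (SVM) needs for convergence in norm.

Let $X\subset\mathbb R^d$ be compact with nonempty interior, and let $Y=\{1,-1\}$. Fix $\sigma>0$ and let $\mathcal H_K$ be the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel
$$K(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}.\tag{1}$$
We write $K_x=K(x,\cdot)$, so that $\langle f,K_x\rangle=f(x)$ and $\|K_x\|=1$.

Examples $z_t=(x_t,y_t)$ are drawn independently from a distribution $\rho$ on $X\times Y$. With the hinge loss $\phi(s)=(1-s)_+$, put
$$\mathcal E(f)=\int\phi(yf(x))\,d\rho,\qquad \mathcal E_\lambda(f)=\mathcal E(f)+\frac\lambda2\|f\|^2 .$$
For $\lambda>0$, let $f_\lambda$ minimize $\mathcal E_\lambda$ over $\mathcal H_K$. Let $\mathcal M_\rho$ be the set of minimizers of $\mathcal E$ in $\mathcal H_K$. If it is nonempty, it has an element $f^\dagger$ of least norm, and
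$$\|f_\lambda\|\le\|f^\dagger\|,\qquad \lim_{\lambda\to0}\|f_\lambda-f^\dagger\|=0.\tag{2}$$
This classical fact follows from $\mathcal E_\lambda(f_\lambda)\le\mathcal E_\lambda(f^\dagger)$, which gives the norm bound and identifies every weak cluster point as $f^\dagger$. For $\lambda=0$ we read $f_\lambda$ as $f^\dagger$.

*Definition 1:* The *online SVM* [14], [22] with step sizes $\eta_t>0$ and parameter $\lambda\ge0$ is given by $f_1=0$ and
$$f_{t+1}=(1-\eta_t\lambda)f_t+\eta_t\,\mathbf 1\{y_tf_t(x_t)\le1\}\,y_tK_{x_t}.\tag{3}$$
We write $S_T=\sum_{t=1}^T\eta_t$.

Ying and Zhou [22] proved that $\mathbb E\|f_{T+1}-f_\lambda\|\to0$ for each fixed $\lambda>0$ whenever
$$\lim_{t\to\infty}\eta_t=0,\qquad \sum_{t=1}^\infty\eta_t=\infty .\tag{4}$$
They then let $\lambda=\lambda(T)$ decrease with the sample size. All the contraction in their estimates comes from the factors $1-\eta_t\lambda$, so the estimates require $\lambda(T)S_T\to\infty$. They asked what happens when $\lambda$ varies with $t$, and when $\lambda=0$.

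Both cases have since been studied. Varying parameters are treated in [19], [20]. Convergence of the risk without regularization is established for losses with Hölder continuous derivative in [15], [23]. For the least square loss, norm convergence also holds without regularization [9], [21]. For smooth convex objectives, Kassing, Weissmann and Döring [12] obtain norm convergence under conditions that include $\sum_t\eta_t\lambda_t=\infty$. The corresponding condition for flows appears in [4].

Convex optimization also has well-known examples of weak convergence without norm convergence. They are due to Baillon [1] for gradient flows, Güler [8] for proximal iterations, and Hundal [11] for alternating projections. Recent examples cover averaged iterates [2], [3] and accelerated methods [7]. In these works the objective, the operator or the convex sets are designed for the purpose. The Gaussian kernel does occur in [2], as the Gram function of a curve that tends weakly to zero along a half-line.

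Here the loss, the kernel and the compact input space are prescribed, and only the distribution may be chosen. We show that the answer then depends on the dimension. In dimension at least two, our lower bound holds for a whole class of algorithms, including adaptive and randomized ones. We know of no earlier result of either kind.

Three ideas are borrowed. Turning a vector through successive right angles in small steps comes from [1], [11]. Tracking an inner product that updates cannot decrease is the perceptron argument [16]. Introducing atoms with rapidly decreasing masses is standard in lower bounds for learning [6].

## II. MAIN RESULTS

When $d\ge2$, we translate $X$ so that it contains a disc about the origin in a coordinate plane, with coordinates $(u,v)$. Fix $r>0$ so small that the disc contains the ellipses $\Gamma_i=\{q_i=0\}$, where
$$q_1=u^2+2v^2-3r^2,\qquad q_2=2u^2+v^2-3r^2.\tag{5}$$
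Put $\Gamma=\Gamma_1\cup\Gamma_2$. Let $\mathcal P$ be the class of distributions on $\Gamma\times Y$ with $P(y=1\mid x)\ge3/4$.

Lemma 1 provides a function $f^*\in\mathcal H_K$ equal to $1$ on $\Gamma$. For every $\rho\in\mathcal P$ it agrees with the Bayes rule and belongs to $\mathcal M_\rho$. Thus $\mathcal P$ satisfies the approximation and noise conditions of [22] with their most favorable exponents, $\beta=\tau=1$.

### A. A lower bound for additive algorithms

*Definition 2:* An *additive algorithm* with nonrandom *forgetting rates* $\theta_t\in[0,1]$ is a rule of the form $f_1=0$,
$$f_{t+1}=(1-\theta_t)f_t+\sum_{j=1}^t\alpha_{j,t}\,y_jK_{x_j},\qquad\alpha_{j,t}\ge0.\tag{6}$$
The $\alpha_{j,t}$ may be any measurable functions of $z_1,\dots,z_t$ and an independent random seed.

Algorithm (3) is additive with $\theta_t=\eta_t\lambda$ when $\eta_t\lambda\le1$. For $\theta_t=0$, condition (6) says only that the weight of an example never decreases. This allows data-dependent step sizes, passive-aggressive updates [5], momentum, repeated passes over stored examples, and running averages.

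*Theorem 1:* Let $d\ge2$. There is a constant $\gamma>0$, depending only on $X$ and $\sigma$, with the following property. Consider an additive algorithm with $\sum_t\theta_t<\infty$ such that $\mathcal E(f_t)\to\mathcal E(f^*)$ in probability for every finitely supported $\rho\in\mathcal P$. For each $0<\delta<1$ there is a $\rho\in\mathcal P$ for which, with probability at least $1-\delta$,
$$\liminf_{t\to\infty}\operatorname{dist}(f_t,\mathcal M_\rho)\ge\gamma,\qquad \inf_{g\in\mathcal H_K}\liminf_{t\to\infty}\|f_t-g\|\ge\gamma.\tag{7}$$

The proof is in Section V. Since $\mathcal E$ is 1-Lipschitz, an algorithm that violates the consistency assumption already fails to approach $\mathcal M_\rho$. Hence no additive algorithm with summable forgetting approaches $\mathcal M_\rho$ in probability for all $\rho\in\mathcal P$.

### B. The contraction factor of the regularized algorithm

For (3), the lower bound is quantitative. It holds under the step size condition of [22].

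*Theorem 2:* Let $d\ge2$, assume (4), and let $L>0$ and $0<\delta<1$. There exist $\rho\in\mathcal P$ and $\lambda_0>0$ such that, for each $\lambda\in[0,\lambda_0]$, algorithm (3) satisfies with probability at least $1-\delta$
$$\min\bigl\{\operatorname{dist}(f_{T+1},\mathcal M_\rho),\ \|f_{T+1}-f_\lambda\|\bigr\}\ge\gamma e^{-\lambda S_T}\tag{8}$$
for all $T$ with $\lambda S_T\le L$. Here $\gamma$ is the constant of Theorem 1.

One distribution serves for all small $\lambda$ and all these $T$. Moreover, its risk has exactly one minimizer in the closed span of $\{K_x:x\in\Gamma\}$, where the iterates lie.

The exponential in (8) is exact when
$$\sum_{t=1}^\infty\eta_t=\infty,\qquad\sum_{t=1}^\infty\eta_t^2<\infty.\tag{9}$$
This is shown by the following slight sharpening of [22, Lemma 3].

*Proposition 1:* Assume (9) and $\mathcal M_\rho\ne\emptyset$. Put $B=\|f^\dagger\|^2+4\sum_t\eta_t^2$. In every dimension,
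$$\mathbb E\|f_{T+1}-f_\lambda\|^2\le Be^{-2\lambda S_T}+o(1)$$
as $\lambda\to0$, uniformly in $T$.

Theorem 2 and Proposition 1 are proved in Section VI.

### C. Dimension one and exact criteria

On the line the obstruction disappears.

*Theorem 3:* Let $d=1$ and $\mathcal M_\rho\neq\emptyset$. Every bounded sequence $\{g_n\}\subset\mathcal H_K$ with $\mathcal E(g_n)\to\mathcal E(f^\dagger)$ satisfies $\operatorname{dist}(g_n,\mathcal M_\rho)\to0$.

Together these results give necessary and sufficient conditions for norm convergence. The proofs are in Section VII.

*Corollary 1:* Assume (9), and run (3) for $T$ steps with a parameter $\lambda(T)\ge0$ tending to zero. Then
$$\mathbb E\operatorname{dist}(f_{T+1},\mathcal M_\rho)\to0\quad\text{for every $\rho$ with }\mathcal M_\rho\ne\emptyset\tag{10}$$
if and only if $d=1$ or $\lambda(T)S_T\to\infty$.

*Corollary 2:* Let $d\ge2$ and assume (9). Replace $\lambda$ in (3) by a nonincreasing sequence $\lambda_t\to0$ with $\eta_t\lambda_t\le1$. Then (10) holds if and only if $\sum_t\eta_t\lambda_t=\infty$.

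For example, take $\eta_t=\eta_1t^{-a}$ with $0<a<1$, and $\lambda(T)=T^{-b}$ with $b>0$. The hinge loss analysis in [22, Section VII-A] imposes $b<1-a$. By Theorem 2, this restriction is necessary for (10) when $d\ge2$.

## III. THE GEOMETRY OF TWO CROSSING ELLIPSES

In this section we show that the kernel functions of the two ellipses span almost orthogonal spaces, apart from finitely many directions. By rescaling, assume $\sigma=1$.

For $A\subset\Gamma$, let $H(A)$ be the closed span of $\{K_x:x\in A\}$. Put $H=H(\Gamma)$ and $H_i=H(\Gamma_i)$. Let $\Pi_i$ be the orthogonal projection onto $H_i$, and let $Q_A$ be the orthogonal projection of $H$ onto
$$H\ominus H(A)=\{f\in H:f|_A=0\}.$$

The ellipses cross transversally at the four points $(\pm r,\pm r)$. Let $H_0$ be the span of the kernel functions at these points, and set $p=(r,r)$. Choose regular analytic parametrizations $\chi_i$ of $\Gamma_i$ with $\chi_i(0)=p$, and define
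$$\ell_i=\frac{d}{ds}K_{\chi_i(s)}\Big|_{s=0}\in H_i .$$
Thus $\langle f,\ell_i\rangle$ is the derivative of $f$ along $\Gamma_i$ at $p$.

These objects depend only on the restriction of $K$ to $\Gamma\times\Gamma$, so we may compute in the Gaussian RKHS on $\mathbb R^2$. That space has the orthonormal basis [18]
$$e_{m,n}(u,v)=\frac{u^mv^n}{\sqrt{m!\,n!}}\,e^{-(u^2+v^2)/2},\qquad m,n\ge0 .$$
Its elements are real analytic, the map $x\mapsto K_x$ is smooth, and kernel functions at distinct points are linearly independent.

*Lemma 1:*

(a) There is a unique $f^*\in H$ equal to $1$ on $\Gamma$, and $f^*\notin H_0$.

(b) For every finite $P\subset\Gamma$, both $Q_{P\cup\Gamma_1}\ell_2$ and $Q_{P\cup\Gamma_2}\ell_1$ are nonzero.

*Proof:* (a) For $0<a<1$ we have $\sum_j\binom{2j}{j}(\frac12-a)^{2j}<\infty$. Expansion in the basis therefore shows that $e^{-au^2-bv^2}$ belongs to the RKHS when $0<a,b<1$. Hence so does
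$$e^{-q_1/4}+e^{-q_2/4}-e^{-(q_1+q_2)/4}=1-(1-e^{-q_1/4})(1-e^{-q_2/4}).$$
This function equals $1$ on $\Gamma$. Its projection onto $H$ is $f^*$. Uniqueness holds because an element of $H$ vanishing on $\Gamma$ is zero.

If $f^*\in H_0$, uniqueness of interpolation at the four crossing points makes $f^*$ a multiple of $e^{-(u^2+v^2)/2}\cosh(ru)\cosh(rv)$. The ratio of the values of this function at $(\sqrt3\,r,0)$ and $(0,\sqrt{3/2}\,r)$ is at most
$$\exp\{(\sqrt3-\sqrt{3/2}-3/4)r^2\}<1 .$$
Both points lie on $\Gamma_1$, a contradiction.

(b) Take a polynomial $w$ that vanishes on $P\setminus\{p\}$ but not at $p$. The function $q_1w\,e^{-(u^2+v^2)/2}$ vanishes on $P\cup\Gamma_1$ and has nonzero derivative along $\Gamma_2$ at $p$. So $\ell_2\notin H(P\cup\Gamma_1)$. The other case is symmetric. ∎

The next proof computes with weighted shifts modulo compact operators, a method familiar from the study of essential normality (see, e.g., [13]).

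*Lemma 2:* We have $H_1\cap H_2=H_0$, and $\Pi_2\Pi_1$ is compact. Moreover, there is a $c>0$ such that $\operatorname{dist}(b,H_1)\ge c\|b\|$ for all $b\in H_2\ominus H_0$.

*Proof:* Identify a function with its coefficient array $a=(a_{m,n})$, and set
$$(A_1a)_{m,n}=\sqrt{(m+1)(m+2)}\,a_{m+2,n},\qquad (A_2a)_{m,n}=\sqrt{(n+1)(n+2)}\,a_{m,n+2}.$$
For $x=(u,v)$ we have $A_1K_x=u^2K_x$ and $A_2K_x=v^2K_x$. Each coordinate of $A_ia$ is continuous in $a$. Hence, coordinatewise,
$$(A_1+2A_2)a=3r^2a\ \text{ on }H_1,\qquad(2A_1+A_2)a=3r^2a\ \text{ on }H_2.\tag{11}$$
On $H_1\cap H_2$ this gives $A_1a=A_2a=r^2a$. Such an array is determined by its four entries with $m,n\le1$. Thus $H_1\cap H_2=H_0$.

Let $\Lambda$ be the compact diagonal operator with entries $1/(m+n+2)$, and put $B_i=\Lambda A_i$. These are bounded weighted shifts:
$$B_1e_{m,n}=\frac{\sqrt{m(m-1)}}{m+n}\,e_{m-2,n},\qquad B_2e_{m,n}=\frac{\sqrt{n(n-1)}}{m+n}\,e_{m,n-2},$$
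where a term with a negative index is zero. Every commutator $[B_i,B_j]$ or $[B_i,B_j^*]$ is a weighted shift or a diagonal operator with weights $O(1/(m+n+1))$, and so is compact.

Put $R_1=B_1+2B_2$ and $R_2=2B_1+B_2$. By (11), $R_i\Pi_i=3r^2\Lambda\Pi_i$ is compact. Also
$$R_1^*R_1+R_2^*R_2\ge B_1^*B_1+B_2^*B_2 .$$
The right side is diagonal. For $m+n\ge4$ its entries are $(m^2+n^2-m-n)/(m+n)^2\ge1/4$. Adding a finite-rank projection to the left side therefore gives an invertible operator $J$.

Modulo compact operators, $J$ commutes with $R_2^*R_2$, and hence so does $J^{-1}$. Consequently
$$I=J^{-1}R_1^*R_1+R_2^*R_2J^{-1}+(\text{a compact operator}).$$
Multiply by $\Pi_2$ on the left and by $\Pi_1$ on the right. Each resulting term on the right is compact, so $\Pi_2\Pi_1$ is compact.

Taking adjoints, the restriction of $\Pi_1$ to $H_2\ominus H_0$ is compact, so it attains its norm. That norm is less than $1$ because $H_1\cap H_2=H_0$. This gives the last assertion. ∎

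We now impose many zeros on one ellipse. The normalized derivative along it then becomes almost orthogonal to the other ellipse.

*Lemma 3:* Let $P\subset\Gamma$ be a finite set containing the four crossing points. Let $E_m$ be increasing finite subsets of $\Gamma_1$ with dense union. Put $P_m=P\cup E_m$ and $w_m=Q_{P_m}\ell_1/\|Q_{P_m}\ell_1\|$. Then, as $m\to\infty$,
$$Q_{P_m}\ell_2\to Q_{P\cup\Gamma_1}\ell_2,\qquad w_m\rightharpoonup0,\qquad\|w_m-Q_{P_m\cup\Gamma_2}w_m\|\to0 .$$

*Proof:* The vectors $w_m$ are well defined by Lemma 1(b). The spaces $H(P_m)$ increase and have dense union in $H(P\cup\Gamma_1)$. So $Q_{P_m}\to Q_{P\cup\Gamma_1}$ strongly, which gives the first limit. Since $w_m\in H(P\cup\Gamma_1)\ominus H(P_m)$, every $f\in H$ satisfies
$$\langle w_m,f\rangle=\langle w_m,(Q_{P_m}-Q_{P\cup\Gamma_1})f\rangle\to0 .$$

The space $H_1$ has finite codimension in $H(P\cup\Gamma_1)$. By Lemma 2, the restriction of $\Pi_2$ to $H(P\cup\Gamma_1)$ is compact. Hence $\|\Pi_2w_m\|\to0$.

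Any unit vector in $H(P_m\cup\Gamma_2)$ can be written as $a+b$, with $a\in H(P_m\cap\Gamma_1)$ and $b\in H_2\ominus H_0$. Lemma 2 gives $\|b\|\le1/c$. Since $w_m\perp a$,
$$|\langle w_m,a+b\rangle|\le\|\Pi_2w_m\|/c .$$
Taking the supremum over these unit vectors proves the third limit. ∎

## IV. TURNING A TEST FUNCTION

Call an atom $x$ of a distribution in $\mathcal P$ *noisy* if $\nu(x)=P(y=-1\mid x)>0$, and *clean* otherwise. Computing the conditional hinge risk gives
$$\mathcal E(f)-\mathcal E(f^*)\ge\int\Bigl\{\tfrac12(1-f(x))_++\nu(x)(f(x)-1)_+\Bigr\}d\rho_X,\tag{12}$$
where $\rho_X$ is the marginal of $\rho$.

The plan is to keep $\langle f_t-f^*,h\rangle$ large for a moving test function $h$. If $h$ vanishes at the noisy points and is nonnegative at the clean ones, the sum in (6) cannot decrease this inner product. By (12), a consistent algorithm must eventually make $f_t$ close to $1$ on the set $P$ of noisy points, and not much smaller than $1$ at a clean point $\xi$. At that time we may add a positive multiple of $Q_PK_\xi$ to $h$ at little cost.

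In this section we show that such additions can turn $h$ through a right angle, and that the operation can be repeated.

*Definition 3:* A *state of type* $i\in\{1,2\}$ is a triple $(P,W,g)$ such that:

- $P\subset\Gamma\setminus\{p\}$ is finite and contains the other three crossing points;
- $g$ is a positive multiple of $Q_{P\cup\Gamma_i}\ell_{3-i}$;
- $W\subset\Gamma_{3-i}$ is finite and $g>0$ on $W$.

Note that $p\notin W$, since $g(p)=0$.

*Lemma 4:* After possibly exchanging the ellipses and reversing $\chi_2$, there is a state $(P_0,\emptyset,g_0)$ of type 1 with $\|g_0\|=1$ and $\gamma_0:=-\langle f^*,g_0\rangle>0$.

*Proof:* By Lemmas 1 and 2 we may assume $f^*\notin H_1$. Write $Q=Q_{\Gamma_1}$. The functions $Qf^*$ and $Q\ell_2$ are nonzero elements of $H$ that vanish on $\Gamma_1$. Neither vanishes identically on $\Gamma_2$, so by analyticity both are nonzero at some $x\in\Gamma_2$. Now
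$$\langle f^*,Q_{\Gamma_1\cup\{x\}}\ell_2\rangle=\langle f^*,Q\ell_2\rangle-\frac{(Qf^*)(x)\,(Q\ell_2)(x)}{\|QK_x\|^2}.$$
At least one of the two inner products is therefore nonzero. Accordingly, let $P_0$ consist of the three crossing points other than $p$, with or without $x$. Reversing $\chi_2$ if necessary gives the required sign. ∎

*Lemma 5:* Let $(P,W,g)$ be a state of type 1, let $E\subset\Gamma_1\setminus\{p\}$ be finite, and let $\varepsilon>0$. There exist a finite set $P'\supset P\cup E$, points $\xi_1,\dots,\xi_N\in\Gamma_1$ with $N\ge1$, and functions $h_0,\dots,h_N\in H$ such that:

(a) $\|h_0-g\|\le\varepsilon$, and $\|h_j\|\le\|g\|+\varepsilon$ for all $j$;

(b) for $1\le j\le N$, the difference $h_j-h_{j-1}$ is a positive multiple of $Q_{P'}K_{\xi_j}$;

(c) for $1\le j\le N$, the function $h_{j-1}$ vanishes on $P'$ and is positive on $W\cup\{\xi_1,\dots,\xi_j\}$;

(d) $(P'\cup W,\{\xi_1,\dots,\xi_N\},h_N)$ is a state of type 2.

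The same holds with the two ellipses and the two types exchanged.

*Proof:* By homogeneity assume $\|g\|=1$. We choose three parameters $N$, $m$, $s$, in this order.

*Step 1: a planar spiral.* Fix $0<\omega_0<\min\{\varepsilon,\pi/2\}$ and put
$$\Delta=\frac{\pi/2-\omega_0}{N},\qquad\zeta=\frac{e^{\mathrm i\Delta}}{\cos^2\Delta},\qquad\zeta_j=e^{\mathrm i\omega_0}\zeta^j=a_j+\mathrm ib_j .$$
The angle $\omega=\arg(\zeta-1)$ lies in $(0,\pi/2)$. As $N\to\infty$, we have $\omega\to\pi/2$ and $|\zeta|^N\to1$. Fix $N$ with $\omega_0+\omega>\pi/2$ and $|\zeta|^N<1+\varepsilon$.

For $1\le j\le N$, the increment $\zeta_j-\zeta_{j-1}$ has argument $\omega_0+(j-1)\Delta+\omega\in(\pi/2,\pi)$. Therefore
$$a_0>\dots>a_N=0,\qquad0<b_0<\dots<b_N.$$
For $j-1\le l\le N$, this argument differs from that of $\zeta_l$ by $\omega-(l-j+1)\Delta\in(-\pi/2,\pi/2)$. So $\zeta_l$ and $\zeta_j-\zeta_{j-1}$ have positive Euclidean inner product.

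*Step 2: placing the spiral in $H$.* Write $g=\tau Q_{P\cup\Gamma_1}\ell_2$ with $\tau>0$. Apply Lemma 3 to $P\cup\{p\}$, with $E\subset E_1$. Define
$$g_m=\tau Q_{P_m}\ell_2,\qquad w_m'=Q_{P_m\cup\Gamma_2}w_m,\qquad\tilde h_j=a_jg_m+b_jw_m+b_N(w_m'-w_m).$$
As $m\to\infty$, the Gram matrix of $(g_m,w_m)$ tends to the identity, and the last term of $\tilde h_j$ tends to zero. Also $\tilde h_j(x)\to a_jg(x)$ for each $x\in W$. We can thus fix $m$ so that
$$\begin{gathered}\|\tilde h_0-g\|<\varepsilon,\qquad\|\tilde h_j\|<1+\varepsilon\quad(0\le j\le N),\qquad\tilde h_j|_W>0\quad(j<N),\\ \langle\tilde h_l,\tilde h_j-\tilde h_{j-1}\rangle>0\qquad(1\le j\le N,\ j-1\le l\le N).\end{gathered}\tag{13}$$
The monotonicity of $a_j$ and $b_j$ gives numbers $\beta_j,s_j>0$ with
$$\tilde h_j-\tilde h_{j-1}=\beta_jQ_{P_m}(s_j\ell_1-\ell_2).$$

*Step 3: replacing derivatives by points.* For small $s>0$, put
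$$P'=(P_m\setminus\{p\})\cup\{\chi_2(s)\},\qquad\xi_j=\chi_1(ss_j).$$
Define the functions backward by
$$h_N=\tilde h_N=b_Nw_m',\qquad h_{j-1}=h_j-\frac{\beta_j}{s}Q_{P'}K_{\xi_j}.$$
Then (b) holds, and every $h_j$ vanishes on $P'$.

The kernel functions at the points of $P_m$ are linearly independent, so $Q_{P'}\to Q_{P_m}$ in operator norm as $s\to0$. Hence
$$\frac1sQ_{P'}K_{\xi_j}=Q_{P'}\frac{K_{\chi_1(ss_j)}-K_{\chi_2(s)}}{s}\longrightarrow Q_{P_m}(s_j\ell_1-\ell_2).$$
Thus $h_j\to\tilde h_j$, and for small $s$ the $h_j$ satisfy all the strict inequalities (13). This gives (a) and the positivity on $W$ in (c).

Since $h_l$ vanishes on $P'$,
$$\frac{\beta_j}{s}h_l(\xi_j)=\langle h_l,h_j-h_{j-1}\rangle>0\qquad(l\ge j-1).$$
This completes (c) and shows that $h_N>0$ at every $\xi_j$. Finally, $h_N$ is a positive multiple of $Q_{P_m\cup\Gamma_2}\ell_1$. Since $P_m\cup\Gamma_2=P'\cup W\cup\Gamma_2$ and $p\notin P'\cup W$, statement (d) follows. ∎

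## V. CONSTRUCTING THE DISTRIBUTION

We now introduce the points of Lemma 5 one round at a time. The construction is stated for families of algorithms, so that it also applies to (3) with many values of $\lambda$ at once. Write $\pi_{j,t}=\prod_{j\le l<t}(1-\theta_l)$.

*Lemma 6:* Let $\mathcal F_1\supset\mathcal F_2\supset\cdots$ be families of additive algorithms. Assume that for every finitely supported $\rho\in\mathcal P$:

(C1) $\sup_{\mathcal F_t}\operatorname{Prob}\{\mathcal E(f_t)-\mathcal E(f^*)>\varepsilon\}\to0$ as $t\to\infty$, for each $\varepsilon>0$;

(C2) $\sup_{\mathcal F_t}\operatorname{Prob}\{\|f_t\|>R\}\to0$ as $R\to\infty$, for each $t$.

Let $t_0\in\mathbb N$ and $0<\delta<1$. Then there exist $\rho\in\mathcal P$ with $\mathcal M_\rho=f^*+H^\perp$, and nonrandom $\psi_t\in H$ with $\|\psi_t\|\le2$ and $\psi_t\rightharpoonup0$, having the following property. For each algorithm in $\mathcal F_{t_0}$, with probability at least $1-\delta$,
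$$\langle f_t-f^*,\psi_t\rangle\ge\gamma_0\pi_{t_0,t}-\sum_{j=t_0}^{t-1}\theta_j\pi_{j+1,t}\langle f^*,\psi_j\rangle-\delta\tag{14}$$
for all $t\ge t_0$ such that the algorithm belongs to $\mathcal F_t$.

*Proof:* Put $\delta_k=2^{-k}\delta/8$ for $k\ge0$. We construct finitely supported distributions $\rho_k\in\mathcal P$ and times $t_0=T_0<T_1<\cdots$. Round $k\ge1$ has an entry function $h_k^-$ and an exit function $h_k^+$. Start with the state of Lemma 4 and with $h_0^+=g_0$. Let $\rho_0$ have uniform marginal on $P_0$, with $\nu=1/4$ there.

*Stages.* Rounds are grouped into stages, one for each application of Lemma 5. Suppose that stage $n$ is to begin with round $k$. Let the current state be $(P,W,g)$, of type $i$, with $g=h_{k-1}^+$. By (C2), choose $R\ge1$ such that
$$\operatorname{Prob}_{\rho_{k-1}}\{\|f_{T_{k-1}}-f^*\|>R\}\le\delta_k$$
throughout $\mathcal F_{T_{k-1}}$. Apply Lemma 5 with $\varepsilon=\delta_k/R$. For $E$ take the first $n$ points of a fixed dense sequence in $\Gamma_i\setminus\{p\}$.

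The stage has $N$ rounds. Its $j$th round has entry function $h_{j-1}$ and exit function $h_j$. Part (d) of the lemma supplies the state for the next stage.

*Rounds.* Suppose now that round $k$ is the $j$th round of its stage. Let $\tilde\rho_k$ have uniform marginal on $P'\cup\{\xi_j\}$, with $\nu=1/4$ on $P'$ and $\nu(\xi_j)=0$. Define
$$\rho_k=(1-c_k)\rho_{k-1}+c_k\tilde\rho_k,\qquad c_k=\delta_k/T_{k-1}.$$
By induction, the noisy points of $\rho_k$ are those of $P'$, and its clean points are those of $W\cup\{\xi_1,\dots,\xi_j\}$. Lemma 5(c) gives
$$yh_k^-(x)\ge0\quad\text{on the support of }\rho_k.\tag{15}$$

By Lemma 5(b), $h_k^+-h_k^-=\beta K_{\xi_j}+\sum_{x\in P'}\beta_xK_x$ with $\beta>0$. By (12), there is a constant $C_k$ such that, for all $f$,
$$\langle f-f^*,h_k^+-h_k^-\rangle=\beta(f(\xi_j)-1)+\sum_{x\in P'}\beta_x(f(x)-1)\ge-C_k\{\mathcal E(f)-\mathcal E(f^*)\},$$
where the risk is that of $\rho_k$. Using (C1), choose $T_k>T_{k-1}$ so that
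$$\langle f_{T_k}-f^*,h_k^+-h_k^-\rangle\ge-\delta_k\tag{16}$$
has $\rho_k$-probability at least $1-\delta_k$ throughout $\mathcal F_{T_k}$. This completes the construction.

For every $k\ge0$, the inequality
$$\langle f_{T_k}-f^*,h_{k+1}^--h_k^+\rangle\ge-\delta_k\tag{17}$$
also has $\rho_k$-probability at least $1-\delta_k$ throughout $\mathcal F_{T_k}$. Within a stage the two functions coincide. Between stages, (17) follows from the choice of $R$ and Lemma 5(a).

*The limit distribution.* The $\rho_k$ converge in total variation to some $\rho\in\mathcal P$, with
$$\sup_A|\rho(A)-\rho_k(A)|\le\sum_{l>k}c_l\le\delta_k/T_k .$$
Hence any event determined by the seed and the first $T_k$ examples has probabilities under $\rho$ and $\rho_k$ that differ by at most $\delta_k$.

Also $\rho\ge\prod_{l>k}(1-c_l)\rho_k$, and the product is positive. So the noisy atoms of $\rho$ are dense in $\Gamma$. By (12) and continuity, the minimizers are exactly the functions equal to $1$ on $\Gamma$. That is, $\mathcal M_\rho=f^*+H^\perp$.

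*The test functions.* Set $\psi_t=h_k^-$ for $T_{k-1}\le t<T_k$. Lemma 5(a) gives $\|\psi_t\|\le1+\sum_k\delta_k\le2$. At each point of the two dense sequences, $\psi_t$ eventually vanishes. The kernel functions at these points span a dense subspace of $H$, so $\psi_t\rightharpoonup0$.

*The estimate.* Fix an algorithm in $\mathcal F_{t_0}$. For every $k\ge0$, require that $z_1,\dots,z_{T_k}$ lie in the support of $\rho_k$. If the algorithm belongs to $\mathcal F_{T_k}$, require also (17) and, for $k\ge1$, (16). Under $\rho$, the probability that any requirement fails is at most $3\sum_{k\ge0}\delta_k<\delta$.

Suppose that all the requirements hold. For $t\ge t_0$, (6) and (15) give $\langle f_{t+1},\psi_t\rangle\ge(1-\theta_t)\langle f_t,\psi_t\rangle$. Equivalently,
$$\langle f_{t+1}-f^*,\psi_t\rangle\ge(1-\theta_t)\langle f_t-f^*,\psi_t\rangle-\theta_t\langle f^*,\psi_t\rangle .$$
The test function changes only when $t+1=T_k$ for some $k\ge1$. For an algorithm in $\mathcal F_{T_k}$, replacing $\psi_t$ by $\psi_{t+1}$ on the left then costs at most $2\delta_k$, by (16) and (17).

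Initially $f_{t_0}\in H(P_0)$, so $\langle f_{t_0}-f^*,g_0\rangle=\gamma_0$. By (17), $\langle f_{t_0}-f^*,\psi_{t_0}\rangle\ge\gamma_0-\delta_0$. Iterating, and using $\delta_0+2\sum_{k\ge1}\delta_k<\delta$, we obtain (14). ∎

*Proof of Theorem 1:* Put $\gamma=\gamma_0/4$. We may assume $\delta\le\gamma$. Let every $\mathcal F_t$ consist of the given algorithm. Then (C1) is the consistency assumption, and (C2) is automatic. Choose $t_0$ with
$$(\gamma_0+2\|f^*\|)\sum_{t\ge t_0}\theta_t\le\gamma .$$
Since $\pi_{t_0,t}\ge1-\sum_{j\ge t_0}\theta_j$, inequality (14) yields $\langle f_t-f^*,\psi_t\rangle\ge2\gamma$ for all $t\ge t_0$. For every $g\in\mathcal H_K$, therefore,
$$2\|f_t-g\|\ge2\gamma-\langle g-f^*,\psi_t\rangle .$$
The last inner product is zero when $g\in\mathcal M_\rho$, and it tends to zero for each fixed $g$. This proves (7). ∎

## VI. BOUNDS FOR THE REGULARIZED ALGORITHM

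We first recall the one-step estimate of [22]. Assume $\eta_t\lambda\le1$ for all $t$. Induction in (3) gives $\lambda\|f_t\|\le1$, and so $\|f_{t+1}-f_t\|\le2\eta_t$.

Let $\mathbb E_t$ denote expectation conditional on $z_1,\dots,z_{t-1}$, and let $g$ depend only on these examples. Expanding the square and using the convexity of $\phi$ gives
$$\begin{aligned}\mathbb E_t\|f_{t+1}-g\|^2&\le\|f_t-g\|^2-2\eta_t\{\mathcal E(f_t)-\mathcal E(g)+\lambda\langle f_t,f_t-g\rangle\}+4\eta_t^2\\&=(1-\eta_t\lambda)\|f_t-g\|^2-2\eta_t\{\mathcal E_\lambda(f_t)-\mathcal E_\lambda(g)\}+4\eta_t^2 .\end{aligned}\tag{18}$$

We also use a standard fact about nonnegative sequences. If $a_t\in[0,1]$, $\sum a_t=\infty$, $b_t\to0$ and $\sum|c_t|<\infty$, then
$$V_{t+1}\le(1-a_t)V_t+a_tb_t+c_t\quad\text{implies}\quad V_t\to0.\tag{19}$$

The next lemma verifies (C1) under (4) alone. It uses an exponential drift argument of the kind in [10].

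*Lemma 7:* Assume (4), and let $\rho\in\mathcal P$ be finitely supported. There is a $\lambda_*>0$ such that $\mathcal E(f_t)\to\mathcal E(f^*)$ in probability, uniformly for $\lambda\in[0,\lambda_*]$.

*Proof:* A function is a minimizer exactly when it equals $1$ at the noisy points and is at least $1$ at the clean points. Finitely many values can be corrected by interpolation. Hence (12) gives a $\mu\in(0,1]$ with
$$\mu\operatorname{dist}(f,\mathcal M_\rho)\le\mathcal E(f)-\mathcal E(f^*)\le\operatorname{dist}(f,\mathcal M_\rho).$$
Choose $\lambda_*$ so that $2\lambda_*\|f^*\|\le\mu$ and $\lambda_*\max_t\eta_t\le1$.

Let $D_t=\operatorname{dist}(f_t,\mathcal M_\rho)$, and let $g$ be the projection of $f_t$ onto $\mathcal M_\rho$. Then $\langle f_t-f^*,f_t-g\rangle\ge0$, so $\langle f_t,f_t-g\rangle\ge-\|f^*\|D_t$. By (18),
$$\mathbb E_tD_{t+1}^2\le D_t^2-\mu\eta_tD_t+4\eta_t^2 .$$
Put $U_t=(1+D_t^2)^{1/2}$. We have $|U_{t+1}-U_t|\le2\eta_t$, and concavity of the square root gives
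$$\mathbb E_t(U_{t+1}-U_t)\le-\mu\eta_t\frac{D_t}{2U_t}+2\eta_t^2 .$$
Since $e^s\le1+s+s^2$ for $|s|\le1$, it follows for $\eta_t\le1/2$ that
$$\mathbb E_te^{U_{t+1}}\le e^{U_t}\Bigl(1-\mu\eta_t\frac{D_t}{2U_t}+6\eta_t^2\Bigr).$$
Moreover $2D_t/U_t\ge\min\{1,D_t\}\ge1-e^{1-U_t}$. So once $\eta_t\le\mu/48$, the numbers $V_t=\mathbb Ee^{U_t}-e\ge0$ satisfy
$$V_{t+1}\le(1-\mu\eta_t/8)V_t+6e\,\eta_t^2 .$$
At each fixed time, $V_t$ is bounded independently of $\lambda$, because $\|f_t\|\le S_{t-1}$. By (19), $V_t\to0$ uniformly in $\lambda$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2:* Let $\bar\eta=\max_t\eta_t$. Let $\mathcal F_t$ consist of the algorithms (3) with $0\le\lambda\le1/(2\bar\eta)$ and $\lambda S_{t-1}\le L$. Condition (C1) follows from Lemma 7 and $S_t\to\infty$. Condition (C2) follows from $\|f_t\|\le S_{t-1}$. Apply Lemma 6 with $t_0=1$ and with $\delta'=\min\{\delta,\gamma_0e^{-L}/8\}$ in place of $\delta$.

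Choose $t_1$ such that $|\langle f^*,\psi_j\rangle|\le\delta'$ for $j>t_1$. Since $\sum_{j<t}\theta_j\pi_{j+1,t}\le1$, the sum in (14) is at most $2\|f^*\|\lambda S_{t_1}+\delta'$. For $\lambda S_T\le L$, the inequality $1-s\ge e^{-s-s^2}$ on $[0,1/2]$ gives
$$\pi_{1,T+1}\ge e^{-\lambda S_T}-\lambda\bar\eta L .$$
Thus for all sufficiently small $\lambda$, with probability at least $1-\delta'$,
$$2\|f_{T+1}-f^*\|\ge\gamma_0e^{-\lambda S_T}-3\delta'\qquad\text{whenever }\lambda S_T\le L.$$

Now $f_{T+1}\in H$ and $\mathcal M_\rho=f^*+H^\perp$. Therefore $\operatorname{dist}(f_{T+1},\mathcal M_\rho)=\|f_{T+1}-f^*\|$ and $f^\dagger=f^*$. By (2), $\|f_\lambda-f^*\|\le\delta'/2$ for small $\lambda$. Both quantities in (8) are then at least
$$\tfrac12(\gamma_0e^{-\lambda S_T}-4\delta')\ge\gamma e^{-\lambda S_T}.\qquad∎$$

*Proof of Proposition 1:* By [22, Theorem 2], $\mathcal E_\lambda(f)-\mathcal E_\lambda(f_\lambda)\ge\frac\lambda2\|f-f_\lambda\|^2$ for all $f\in\mathcal H_K$. Taking $g=f_\lambda$ in (18) gives
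$$\mathbb E\|f_{t+1}-f_\lambda\|^2\le e^{-2\eta_t\lambda}\,\mathbb E\|f_t-f_\lambda\|^2+4\eta_t^2 .$$
Iteration and (2) yield
$$\begin{aligned}\mathbb E\|f_{T+1}-f_\lambda\|^2&\le e^{-2\lambda S_T}\|f^\dagger\|^2+4\sum_{t=1}^T\eta_t^2e^{-2\lambda(S_T-S_t)}\\&\le Be^{-2\lambda S_T}+4\sum_{t=1}^\infty\eta_t^2(1-e^{-2\lambda S_t}).\end{aligned}$$
The last sum does not depend on $T$. It tends to zero with $\lambda$, by dominated convergence. ∎

## VII. DIMENSION ONE AND THE CONVERGENCE CRITERIA

### A. Minimizing sequences on the line

In dimension one, a minimizer meets the corners of the hinge loss at only finitely many points. This leaves only finitely many directions to control.

*Proof of Theorem 3:* It suffices to treat a weakly convergent subsequence, say $g_n\rightharpoonup f$. The $g_n$ converge pointwise and boundedly, so $f\in\mathcal M_\rho$.

Since $X$ has nonempty interior, $\mathcal H_K$ may be identified with the Gaussian RKHS on $\mathbb R$ [18]. Its elements are real analytic and tend to zero at infinity. Each derivative is uniformly bounded by a constant times the norm. Let $I\supset X$ be a compact interval. The analytic function $f^2-1$ is not identically zero, so it has finitely many zeros in $I$, each of finite multiplicity.

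Let $V\subset\mathcal H_K$ consist of the functions vanishing at these zeros with at least the same multiplicities. This subspace is closed and has finite codimension. Let $u_n$ be the projection of $g_n-f$ onto $V$. Then $u_n\rightharpoonup0$ and $\|g_n-f-u_n\|\to0$.

By the Arzelà–Ascoli theorem, $u_n$ and each of its derivatives tend to zero uniformly on $I$. Taylor's formula at the zeros of $f^2-1$ then gives $|u_n|\le\varepsilon_n|f^2-1|$ on $I$, with $\varepsilon_n\to0$. For large $n$ it follows that
$$|u_n|\le\min\{|f-1|,|f+1|\}\quad\text{on }I .$$
For every $(x,y)$, the map $s\mapsto\phi(y(f+su_n)(x))$ is therefore affine on $[-1,1]$. So $s\mapsto\mathcal E(f+su_n)$ is affine there and has a minimum at $s=0$. It is thus constant, and $f+u_n\in\mathcal M_\rho$. Hence
$$\operatorname{dist}(g_n,\mathcal M_\rho)\le\|g_n-f-u_n\|\to0.\qquad∎$$

To apply Theorem 3 we need convergence of the risk. The next proof compares with an earlier iterate, as in [17]. It holds in every dimension.

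*Lemma 8:* Assume (9) and $\mathcal M_\rho\ne\emptyset$, and let $0\le\lambda(T)\to0$. Then $\mathbb E\|f_{T+1}\|^2$ is bounded and $\mathbb E\,\mathcal E(f_{T+1})\to\mathcal E(f^\dagger)$.

*Proof:* Fix a large $T$ and write $\lambda=\lambda(T)$. Put $A_t=\mathbb E\,\mathcal E_\lambda(f_t)-\mathcal E_\lambda(f_\lambda)\ge0$ and $\Sigma_m=\sum_{t\ge m}\eta_t^2$. Summing (18) with $g=f_\lambda$ gives
$$\mathbb E\|f_{T+1}-f_\lambda\|^2+2\sum_{t=1}^T\eta_tA_t\le B .$$
Together with (2), this proves boundedness.

For $m\le T$, let $n$ minimize $A_t$ over $m\le t\le T$. Then $A_n\le B/(2(S_T-S_{m-1}))$. Summing (18) from $n$ to $T$ with $g=f_n$ gives
$$\sum_{t=n}^T\eta_t(A_t-A_n)\le2\Sigma_m .$$
The functional $\mathcal E_\lambda$ is 2-Lipschitz on $\{\lambda\|f\|\le1\}$, so $|A_{t+1}-A_t|\le4\eta_t$. Telescoping the squares,
$$(A_{T+1}-A_n)^2\le\sum_{t=n}^T\{8\eta_t(A_t-A_n)+16\eta_t^2\}\le32\Sigma_m .$$
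Let $T\to\infty$ and then $m\to\infty$. We obtain $A_{T+1}\to0$. Finally,
$$0\le\mathbb E\,\mathcal E(f_{T+1})-\mathcal E(f^\dagger)\le A_{T+1}+\tfrac12\lambda(T)\|f^\dagger\|^2\to0.\qquad∎$$

### B. The criteria

*Proof of Corollary 1:* If $\lambda(T)S_T\to\infty$, then (10) follows from Proposition 1 and (2).

Let $d=1$. By Theorem 3, for all $R,\varepsilon>0$ there is an $\varepsilon'>0$ such that $\|g\|\le R$ and $\mathcal E(g)-\mathcal E(f^\dagger)\le\varepsilon'$ imply $\operatorname{dist}(g,\mathcal M_\rho)\le\varepsilon$. Lemma 8 now shows that $\operatorname{dist}(f_{T+1},\mathcal M_\rho)$ tends to zero in probability. Its second moment is bounded, so (10) holds.

Conversely, let $d\ge2$, and suppose that $\lambda(T)S_T\le L$ for some $L>0$ and infinitely many $T$. Theorem 2 with $\delta=1/2$ gives a distribution with $\mathbb E\operatorname{dist}(f_{T+1},\mathcal M_\rho)\ge\gamma e^{-L}/2$ for all large such $T$. So (10) fails. ∎

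*Proof of Corollary 2:* Suppose that $\sum_t\eta_t\lambda_t<\infty$ and that (10) holds. Then the algorithm satisfies the assumptions of Theorem 1. By Fatou's lemma, (7) contradicts (10).

Suppose that $\sum_t\eta_t\lambda_t=\infty$. Since $\lambda_t$ is nonincreasing, induction gives $\lambda_t\|f_t\|\le1$. So (18) holds with $\lambda_t$ in place of $\lambda$. For every $f$,
$$\mathcal E_\lambda(f^\dagger)-\mathcal E_\lambda(f)\le\mathcal E_\lambda(f^\dagger)-\mathcal E_\lambda(f_\lambda)\le\frac\lambda2(\|f^\dagger\|^2-\|f_\lambda\|^2).$$
Hence $V_t=\mathbb E\|f_t-f^\dagger\|^2$ satisfies
$$V_{t+1}\le(1-\eta_t\lambda_t)V_t+\eta_t\lambda_t(\|f^\dagger\|^2-\|f_{\lambda_t}\|^2)+4\eta_t^2 .$$
By (2) and (19), $V_t\to0$. ∎

## VIII. CONCLUSION AND QUESTIONS

We have located the limit of the strong convergence theory of [22] for the hinge loss and the Gaussian kernel. With step sizes satisfying (9) and with $\lambda(T)\to0$, the condition $\lambda(T)S_T\to\infty$ is necessary and sufficient when $d\ge2$, and it can be dropped when $d=1$. For $d\ge2$, no choice of additive updates can replace nonsummable forgetting. These lower bounds concern the RKHS norm. Under (9), the risk of algorithm (3) still converges, by Lemma 8.

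Three questions remain.

1. Our distributions are atomic. Can the conclusion of Theorem 1 hold for a marginal with a density with respect to arc length on $\Gamma$?

2. The construction uses the fact that noisy and clean points share the target value $1$, which is special to the hinge loss. What is the exact criterion for the losses $(1-s)_+^q$ with $q>1$?

3. The lower bound in Theorem 2 needs only (4), while our sufficient conditions assume (9). What is the exact criterion when the step sizes are not square summable?
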